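# Worst-case error exponents of regularized kernel classifiers with convex losses, and a characterization of the logistic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a universal kernel and suitable regularization, every admissible loss function gives a universally consistent classifier. Consistency therefore cannot tell us which loss to use. We compare convex losses by the exponential rate at which the probability of missing the Bayes risk by $\varepsilon$ decays. We consider classifiers with squared norm penalty, no offset, and deterministic regularization parameters satisfying $\lambda_n\to0$ and $\liminf n\lambda_n>0$. For each convex admissible loss we give a formula for a rate that all universal kernels guarantee. For finitely many noise levels in $(0,1)$, this rate is the exact worst case over input distributions for the Gaussian kernel.

We deduce a necessary and sufficient condition on the loss for reaching Bahadur's bound under all distributions and all weightings of the errors. If the cost ratio may also depend on the input, then among convex losses calibrated for all costs only the logistic loss reaches the bound, up to scaling and additive constants. The hinge, squared hinge, least squares and AdaBoost losses can miss it even for the ordinary risk. For the hinge loss the rate can be at most of order $\varepsilon^2$ on a distribution for which the logistic loss achieves order $\varepsilon$.

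MSC Classification: 68T10, 62H30, 60F10

Key Words: Pattern recognition, Support vector machines, Kernel logistic regression, Loss functions, Large deviations, Bahadur efficiency

## I Introduction

Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and $P$ a Borel probability measure on $X\times Y$ with marginal $P_X$ and $\eta(x):=P(1|x)$. We write $\mathcal R_P(f)$ for the misclassification probability of $\operatorname{sign}f$, where $\operatorname{sign}0:=-1$, and $\mathcal R_P$ for the Bayes risk. Given an i.i.d. training set $T=((x_1,y_1),\dots,(x_n,y_n))$, we study

$$f_T:=\arg\min_{f\in H}\ \lambda_n\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)).\tag{1}$$

Here $H$ is the reproducing kernel Hilbert space (RKHS) of a universal kernel, $L$ is a convex loss, and $(\lambda_n)$ is a deterministic positive null sequence.

Steinwart [1] showed that, for suitable $(\lambda_n)$, such classifiers are universally consistent whenever $L$ is *admissible*, meaning that the minimizers of its conditional risk have the sign of the Bayes rule. Related results are due to Zhang [2] and to Bartlett, Jordan and McAuliffe [3]. Nearly all losses in use are admissible, and it is natural to ask whether they are equally good. Since no classifier has a distribution-free rate of convergence [4], comparisons by rates require assumptions on $P$.

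A comparison without smoothness or margin assumptions is possible if we fix the accuracy and ask how fast the confidence grows. Define the *error exponent*

$$\operatorname{Ex}(\varepsilon):=-\limsup_{n\to\infty}\frac1n\ln P^n\big(T:\mathcal R_P(f_T)-\mathcal R_P>\varepsilon\big).$$

If $0<\eta<1$ almost surely, Bahadur's change of measure argument [5] shows that no universally consistent classifier has an exponent larger than

$$I(\varepsilon)=\inf\Big\{-\ln\Big(1-\int_A\big(1-2\sqrt{\eta(1-\eta)}\big)\,dP_X\Big):\int_A|2\eta-1|\,dP_X>\varepsilon\Big\}.\tag{2}$$

We compute the exponent that each convex admissible loss guarantees in (1), and we determine which losses reach Bahadur's bound. The following examples illustrate the results. Throughout, a *Gaussian kernel* is a kernel $\exp(-\varsigma\|x-x'\|_2^2)$, with fixed $\varsigma>0$, on a compact set $X\subset\mathbb R^d$ that contains a line segment.

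**Example I.1** Let $L(y,t)=\ln(1+e^{-yt})$. For every universal kernel, every null sequence with $\liminf n\lambda_n>0$, and every $P$, we have $\operatorname{Ex}(\varepsilon)\ge I(\varepsilon)$ for all $\varepsilon>0$. Thus at each distribution with $0<\eta<1$, kernel logistic regression has the largest exponent of all universally consistent classifiers. Jensen's inequality, applied to $s\mapsto1-\sqrt{1-s^2}$ in (2), also gives

$$P^n\big(\mathcal R_P(f_T)-\mathcal R_P>\varepsilon\big)\le(1-\varepsilon^2)^{n/2}e^{o(n)}$$

for every $P$ and $0<\varepsilon<1$.

**Example I.2** Consider the support vector machine (SVM), that is, $L(y,t)=\max\{0,1-yt\}$, with a Gaussian kernel and any null sequence. There is a distribution for which $\eta$ takes the values $1/2$ and $3/4$ with equal probability and

$$\operatorname{Ex}(\varepsilon)\le-\ln(1-\varepsilon^2),\qquad I(\varepsilon)=-\ln\big(1-(2-\sqrt3)\varepsilon\big),\qquad0<\varepsilon\le\tfrac1{12}.$$

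The ratio of the two exponents tends to zero with $\varepsilon$. A single distribution works for all null sequences with $\lambda_{n+1}/\lambda_n\to1$, in particular for all power laws.

**Example I.3** With a Gaussian kernel and any null sequence, the bound (2) is missed at some distribution whenever $L(1,\cdot)$ or $L(-1,\cdot)$ attains its minimum. This covers the squared hinge loss, the least squares loss and the insensitive regression losses. The AdaBoost loss $e^{-yt}$ also misses the bound. Among the convex examples in [1], the logistic loss is therefore the only one that always reaches it.

**Example I.4** When the costs of the two kinds of error depend on the input, one compares $f_T(x)$ with a threshold determined by these costs. If Bahadur's bound is to be reached in all such problems, then $L$ must be the logistic loss, up to scaling and additive constants.

The tail bounds of [1] have exponents of order $o(n)$ for convex losses. Exponential bounds with non-sharp constants are known for histogram and moving window rules [4], and they follow from oracle inequalities for clipped SVMs [6]. Kerkyacharian et al. [7] obtain minimax bounds of Bahadur type, up to constants in the exponent, under margin and entropy assumptions. Hendel and Feder [8] study distribution-dependent exponents for empirical risk minimization over a fixed class with deterministic labels. Exponential decay of the expected excess risk under strong low noise assumptions, as in [9], is a different question.

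Earlier comparisons of losses, based on upper bounds [10] or on approximation guarantees for linear classifiers [11], favoured the hinge loss. Example I.3 has a counterpart in the conflict between sparseness and probability estimation found in [12]. The closest predecessor of our work is Kester and Kallenberg [13]. They show that maximum likelihood reaches Bahadur's bound in finite-dimensional exponential families with convex parameter space, and they compute the exponents of M-estimators of location. Our use of exponential tilting by the derivative of the loss comes from that theory. Two further difficulties arise for (1):

- The dimension is infinite, the target function need not lie in $H$, and $f_T$ is not uniformly bounded. We need a uniform deviation bound that loses nothing in the exponent.
- For a converse, one fixed kernel and one fixed distribution must produce the worst case at infinitely many sample sizes, although the classifier becomes more flexible as $\lambda_n\to0$.

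Our route is as follows. As $\lambda_n\to0$, it costs asymptotically nothing in the penalty to move $f_T$ towards a fixed element of $H$. Hence such a move cannot appreciably lower the empirical loss. We turn this observation into an exponent $J(\varepsilon)$ by the PAC-Bayesian method with Gaussian measures [14], [15]. For the converse we show that, on suitable Cantor sets, the Gaussian RKHS acts like a model with a free offset on each small cluster and only *one* slope, shared by all clusters. A fluctuation of the labels in one region can then cause errors in another. Convex duality shows that the cheapest such fluctuation has exponent $J(\varepsilon)$. Finally we compare $J$ with $I$.

All results are asymptotic, with $P$ and $\varepsilon$ fixed. The worst-case marginals are singular, and the worst case occurs along a subsequence of sample sizes. We do not treat non-convex losses, an unpenalized offset, or data-dependent regularization. The uniqueness of the logistic loss refers to the family (1).

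Section II contains the definitions, Section III the results, and Section IV the proofs. The appendix lists the standard facts that we use.

## II Preliminaries

A continuous kernel on $X$ is *universal* if its RKHS is dense in $C(X)$. Gaussian kernels are universal [6]. Let $(\mu_l)$ be the eigenvalues of the covariance operator on $H$, which is defined by the form $(f,g)\mapsto\int fg\,dP_X$. They are summable. We put

$$\Gamma_P(\lambda):=\sum_l\ln(1+\mu_l/\lambda).$$

Dominated convergence gives $\lambda\Gamma_P(\lambda)\to0$ as $\lambda\to0$. Therefore the condition

$$\lambda_n\to0,\qquad\Gamma_P(\lambda_n)/n\to0\tag{3}$$

holds for every $P$ if $\lambda_n\to0$ and $\liminf n\lambda_n>0$.

Let $L:Y\times\mathbb R\to[0,\infty)$ be convex in its second argument. Let $S$ be the set of points at which both $L(1,\cdot)$ and $L(-1,\cdot)$ are differentiable. Its complement is countable, and the derivatives $L'(y,\cdot)$ are locally bounded and continuous on $S$. For $\alpha\in[0,1]$ we write $\alpha[1]:=\alpha$, $\alpha[-1]:=1-\alpha$, and

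$$C(\alpha,t):=\sum_y\alpha[y]L(y,t),\qquad\omega(t):=L'(-1,t)-L'(1,t).$$

Primes denote derivatives in $t$. We write $\mathbb E_T$ for the empirical mean and $\mathcal R_{L,T}(f)$ for the empirical loss in (1). Further, $\operatorname{logit}\alpha:=\ln\frac{\alpha}{1-\alpha}$, its inverse is $\sigma$, and $\operatorname{kl}(c,\alpha):=\sum_yc[y]\ln(c[y]/\alpha[y])$.

**Definition II.1** A point $\tau\in S$ is a *threshold* if $L'(1,\tau)<0<L'(-1,\tau)$. Its *level* is the unique $c\in(0,1)$ with $C'(c,\tau)=0$. The loss is *admissible* if $0$ is a threshold of level $1/2$.

For convex losses this is the notion of [1]; compare [3]. Indeed, the definition in [1] then says that $C(\alpha,\cdot)$ has a negative right derivative at $0$ for $\alpha>1/2$ and a positive left derivative for $\alpha<1/2$. Letting $\alpha\to1/2$ gives Definition II.1, and the converse is immediate.

*From now on $L$ is convex and admissible.* Then $L(y,t)\to\infty$ as $yt\to-\infty$, and all points of $S$ near $0$ are thresholds. We put $L_0:=\max_yL(y,0)$. Comparison with the zero function gives $\lambda_n\|f_T\|^2\le L_0$.

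**Definition II.2** A *criterion* is a triple $(c,\tau,w)$ of measurable functions on $X$ such that $\tau(x)$ is a threshold of level $c(x)$ and $w$ is bounded and nonnegative. A function $f$ predicts the label $1$ at $x$ if $f(x)>\tau(x)$. Let $\chi(x,t):=1$ if

$$\eta(x)>c(x),\ t\le\tau(x)\qquad\text{or}\qquad\eta(x)<c(x),\ t>\tau(x),$$

and let $\chi(x,t):=0$ otherwise. The *error* of $f$ is

$$\mathcal E(f):=\int w(x)\chi(x,f(x))\,P_X(dx).$$

The criterion is *symmetric* if $c\equiv1/2$ and $\tau\equiv0$.

The *standard* criterion is the symmetric one with $w=|2\eta-1|$. For it, $\mathcal E(f)=\mathcal R_P(f)-\mathcal R_P$. Other weights describe, for instance, a reweighted test distribution. If false positives cost $k_+(x)$ and false negatives cost $k_-(x)$, the excess cost is obtained from $c=k_+/(k_++k_-)$ and $w=(k_++k_-)|\eta-c|$.

For a distribution and a criterion we put $h(x):=1-e^{-\operatorname{kl}(c(x),\eta(x))}$ and $\varepsilon_{\max}:=\int_{\{\eta\ne c\}}w\,dP_X$. The quantities of the introduction become

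$$\operatorname{Ex}(\varepsilon):=-\limsup_{n\to\infty}\frac1n\ln P^n(\mathcal E(f_T)>\varepsilon),$$

$$I(\varepsilon):=\inf\Big\{-\ln\Big(1-\int_Ah\,dP_X\Big):A\subset\{\eta\ne c\}\text{ measurable},\ \int_Aw\,dP_X>\varepsilon\Big\},$$

where $\inf\emptyset:=\infty$.

**Definition II.3** A classifier is *efficient* for a distribution and a criterion if $\operatorname{Ex}(\varepsilon)\ge I(\varepsilon)$ for all $\varepsilon>0$. It is *universally efficient* if it is efficient for all distributions and all symmetric criteria.

## III Results

We first record Bahadur's bound in our setting. Subsection III.B gives the exponent of an arbitrary convex admissible loss, and Subsection III.C identifies the efficient losses.

### III.A Bahadur's bound

Fix $c$ and $\tau$. We call a classifier *universally consistent for $c$* if, under every distribution $Q$, its error with weight $|Q(1|x)-c(x)|$ tends to zero in probability. In the symmetric case this is ordinary universal consistency.

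**Proposition III.1** *Let $0<\eta<1$ almost surely. Every classifier that is universally consistent for $c$, whether or not it has the form (1), satisfies*

$$\liminf_{n\to\infty}\frac1n\ln P^n(\mathcal E(f_T)>\varepsilon)\ge-I(\varepsilon).$$

The noise assumption cannot be dropped. A rule that predicts $1$ whenever all training labels equal $1$ never errs if $\eta\equiv1$.

### III.B The exponent of a convex loss

For $t\in S$, $a\in\mathbb R$ and $b\ge0$ let

$$Z_\alpha(t;a,b):=\sum_y\alpha[y]\exp\big(L'(y,t)(a-bt)\big).$$

For $b>0$ and $\kappa\ge0$ define

$$V_{b,\kappa}(x):=\inf_{a\in\mathbb R}\ \sup_{t\in S}\big(Z_{\eta(x)}(t;a,b)+\kappa w(x)\chi(x,t)\big),$$

and put

$$W(\varepsilon):=\inf_{b>0,\ \kappa\ge0}\Big(\int V_{b,\kappa}\,dP_X-\kappa\varepsilon\Big),\qquad J(\varepsilon):=-\ln W(\varepsilon).\tag{4}$$

We set $J(\varepsilon):=\infty$ if $W(\varepsilon)\le0$. Formula (4) involves neither the kernel nor the regularization sequence.

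A *profile* is a finite list $(m_i,\alpha_i,c_i,\tau_i,w_i)_{i=1}^r$ in which the $m_i>0$ sum to one, $\alpha_i\in(0,1)$, $\tau_i$ is a threshold of level $c_i$, and $w_i\ge0$. A distribution and a criterion *have this profile* if $X$ is partitioned into sets of probability $m_i$ on which $(\eta,c,\tau,w)=(\alpha_i,c_i,\tau_i,w_i)$. The profile determines $J$ and $\varepsilon_{\max}$.

**Theorem III.2** *Let $L$ be convex and admissible.*

*(i) For every universal kernel, every distribution, every criterion and every sequence satisfying (3), the classifier (1) satisfies*

$$\limsup_{n\to\infty}\frac1n\ln P^n(\mathcal E(f_T)\ge\varepsilon)\le-J(\varepsilon),\qquad\varepsilon>0.$$

*(ii) For every Gaussian kernel, every positive null sequence and every profile, there are a distribution with non-atomic marginal and a criterion that have this profile and satisfy*

$$\operatorname{Ex}(\varepsilon)\le J(\varepsilon),\qquad0<\varepsilon<\varepsilon_{\max}.$$

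*The same distribution and criterion also work for all null sequences with $\lambda_{n+1}/\lambda_n\to1$.*

Consequently, for a Gaussian kernel and a null sequence with $\liminf n\lambda_n>0$, the smallest exponent among all problems with a given profile equals $J(\varepsilon)$ for $0<\varepsilon<\varepsilon_{\max}$. No universal kernel has a smaller one.

### III.C Efficient loss functions

**Theorem III.3** *For a convex admissible loss the following are equivalent.*

*(a) The classifier (1) is universally efficient for every universal kernel on every compact metric space and every null sequence with $\liminf n\lambda_n>0$.*

*(b) It is universally efficient for some Gaussian kernel and some positive null sequence.*

*(c) There is a $b>0$ such that, for all $\alpha\in(0,1)$ and $t\in S$,*

$$Z_\alpha\Big(t;\frac{\operatorname{logit}\alpha}{\omega(0)},b\Big)\le\begin{cases}2\sqrt{\alpha(1-\alpha)}&\text{if }(2\alpha-1)t\le0,\\1&\text{otherwise.}\end{cases}$$

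*In this case $\operatorname{logit}\alpha/(b\,\omega(0))$ minimizes $C(\alpha,\cdot)$ for every $\alpha\in(0,1)$.*

Thus consistency only prescribes the sign of the target function, whereas efficiency requires a multiple of the log-odds to be a target function. The AdaBoost loss shows that this requirement alone is not sufficient.

We do not claim that (c) determines the loss. Uniqueness does hold once the costs may vary. Call $L$ *calibrated for all costs* if it has a threshold $\tau_c$ of each level $c\in(0,1)$. We fix such thresholds, with $\tau_{1/2}=0$.

**Theorem III.4** *Let $L$ be convex, admissible and calibrated for all costs. In (a) and (b) of Theorem III.3, require efficiency for all distributions and all criteria with $\tau(x)=\tau_{c(x)}$. Then each of the two statements is equivalent to*

$$L(y,t)=A\ln(1+e^{-\gamma yt})+A_y$$

*for some constants $A,\gamma>0$ and $A_1,A_{-1}\ge0$.*

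For the common alternatives to the logistic loss, the ordinary risk is enough to show inefficiency.

**Corollary III.5** *Let $L$ be convex and admissible. Assume that $L(1,\cdot)$ or $L(-1,\cdot)$ attains its minimum on $\mathbb R$, or that $L(y,t)=e^{-yt}$. For every Gaussian kernel and every positive null sequence there is a distribution, with $\eta$ taking two values in $(0,1)$, for which (1) is not efficient for the standard criterion. For the hinge loss the assertions of Example I.2 hold.*

## IV Proofs

**Proof of Proposition III.1:** Let $A\subset\{\eta\ne c\}$ satisfy $\int_Aw\,dP_X>\varepsilon$, and let $0<\zeta<1$. Define $\eta_Q:=(1-\zeta)c$ on $A\cap\{\eta>c\}$, $\eta_Q:=c+\zeta(1-c)$ on $A\cap\{\eta<c\}$, and $\eta_Q:=\eta$ elsewhere. Let $Q$ have conditional probability $\eta_Q$ and marginal

$$dQ_X:=z_\zeta^{-1}e^{-\operatorname{kl}(\eta_Q,\eta)}dP_X,$$

where $z_\zeta$ is the normalizing constant. Then $Q_X$ is equivalent to $P_X$, and $\operatorname{KL}(Q\|P)=-\ln z_\zeta$.

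On $A$ the optimal decisions for $P$ and $Q$ are opposite. Consistency under $Q$ and absolute continuity therefore give $\int_Aw(x)(1-\chi(x,f_T(x)))\,P_X(dx)\to0$ in $Q^n$-probability. Hence $Q^n(\mathcal E(f_T)>\varepsilon)\to1$. By (A2), the lower limit in the proposition is at least $\ln z_\zeta$. Finally, $z_\zeta\to1-\int_Ah\,dP_X$ as $\zeta\to0$. ∎

We next collect some properties of $Z$.

**Lemma IV.1** *(a) If $b>0$, then $1\le\sup_{t\in S}Z_\alpha(t;a,b)\le\max_ye^{bL(y,a/b)}$.*

*(b) If $\alpha\in(0,1)$ and $\tau$ is a threshold of level $c$, then $Z_\alpha(\tau;a,b)\ge e^{-\operatorname{kl}(c,\alpha)}$. Equality holds exactly when*

$$\omega(\tau)(a-b\tau)=\operatorname{logit}\alpha-\operatorname{logit}c.\tag{5}$$

*(c) If $\alpha\in(0,1)$ and $t'<t''$ are thresholds, then upper bounds on $Z_\alpha(t';a,b)$ and $Z_\alpha(t'';a,b)$ confine $(a,b)$ to a bounded set.*

**Proof:** For the lower bound in (a), let $t\to a/b$. The upper bound follows from $L'(y,t)(u-t)\le L(y,u)-L(y,t)\le L(y,u)$ with $u=a/b$. For (b), write

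$$Z_\alpha(\tau;a,b)=\sum_yc[y]\exp\Big(\ln\frac{\alpha[y]}{c[y]}+L'(y,\tau)(a-b\tau)\Big),$$

and use Jensen's inequality and $C'(c,\tau)=0$. Equality means that the two exponents agree, which is (5). For (c), the two derivatives have opposite signs at a threshold, so $|a-bt'|$ and $|a-bt''|$ are bounded. ∎

The function $Z_\alpha(\cdot;a,b)$ is continuous on $S$, and $\chi(x,\cdot)$ is left continuous. Thus the supremum in $V_{b,\kappa}$ may be taken over any dense subset of $S$. This supremum is finite and convex in $a$, so the infimum may be taken over rational $a$. In particular, $V_{b,\kappa}$ is bounded and measurable. Letting $t$ approach $\tau(x)$ from the side on which $\chi=1$, we obtain from Lemma IV.1

$$V_{b,\kappa}\ge1\ \text{ on }X,\qquad V_{b,\kappa}\ge1-h+\kappa w\ \text{ on }\{\eta\ne c\}.\tag{6}$$

The first part of Theorem III.2 rests on a uniform Chernoff bound.

**Lemma IV.2** *Assume (3). Let $\Psi:X\times Y\times\mathbb R\to[-M,M]$ be measurable and uniformly continuous in its last argument, uniformly in the other two. Write $\Psi_f(x,y):=\Psi(x,y,f(x))$. For $\nu>0$ let $B_n$ be the event that some $f\in H$ satisfies*

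$$\lambda_n\|f\|^2\le L_0\qquad\text{and}\qquad\mathbb E_T\Psi_f-\ln\mathbb E_Pe^{\Psi_f}\ge\nu.$$

*Then $\limsup_n\frac1n\ln P^n(B_n)\le-\nu$, where $P^n$ is read as outer probability.*

**Proof:** Let $(e_l)$ be an orthonormal basis of $H$ consisting of eigenvectors of the covariance operator, so that $\int e_l^2\,dP_X=\mu_l$. For a real sequence $\xi$ put $g_\xi(x):=\sum_l\xi_le_l(x)$ where the series converges, and $g_\xi(x):=0$ elsewhere. Fix $\zeta>0$ and consider

$$\Pi:=\bigotimes_l\mathcal N\Big(0,\frac1{\zeta n\lambda_n}\Big),\qquad\Pi_f:=\bigotimes_l\mathcal N\Big(\langle f,e_l\rangle,\frac1{\zeta n(\lambda_n+\mu_l)}\Big).$$

If $\lambda_n\|f\|^2\le L_0$, then $\operatorname{KL}(\Pi_f\|\Pi)\le\zeta nL_0/2+\Gamma_P(\lambda_n)/2$. Under $\Pi_f$, the variable $g_\xi(x)$ is normal with mean $f(x)$. Its variance $v_n(x)$ does not depend on $f$, and

$$\int v_n\,dP_X=\frac1{\zeta n}\sum_l\frac{\mu_l}{\lambda_n+\mu_l}\le\frac{\Gamma_P(\lambda_n)}{\zeta n}\to0.$$

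Let $\Delta\le2M$ be the common modulus of continuity of $\Psi$. Put $\beta_n(x):=\mathbb E\Delta(\sqrt{v_n(x)}\,|N|)$, where $N$ is standard normal. Then $\int\beta_n\,dP_X\to0$ and

$$\int|\Psi_{g_\xi}(x,y)-\Psi_f(x,y)|\,\Pi_f(d\xi)\le\beta_n(x).\tag{7}$$

Define $\Xi(\xi,T):=\mathbb E_T(\Psi_{g_\xi}+\beta_n)-\ln\mathbb E_Pe^{\Psi_{g_\xi}+\beta_n}$. For every $\xi$, the $P^n$-expectation of $e^{n\Xi}$ is one. Let $\nu'<\nu-\zeta L_0/2$. By Markov's inequality, $\int e^{n\Xi}d\Pi\le e^{n\nu'}$ except on an event of probability at most $e^{-n\nu'}$. Outside that event, (A1) gives

$$\int\Xi\,d\Pi_f\le\nu'+\frac{\zeta L_0}2+\frac{\Gamma_P(\lambda_n)}{2n}$$

simultaneously for all $f$ under consideration. On the other hand, Jensen's inequality and (7) give

$$\int\Xi\,d\Pi_f\ge\mathbb E_T\Psi_f-\ln\Big(\mathbb E_Pe^{\Psi_f}+2e^{3M}\!\int\beta_n\,dP_X\Big)\ge\mathbb E_T\Psi_f-\ln\mathbb E_Pe^{\Psi_f}-2e^{4M}\!\int\beta_n\,dP_X.$$

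Hence $P^n(B_n)\le e^{-n\nu'}$ for large $n$. Let $\zeta\to0$ and $\nu'\to\nu$. ∎

**Proof of Theorem III.2 (i):** Fix $b>0$, $\kappa\ge0$ and $\delta>0$, and put

$$N(x,u):=\sup_{t\in S}\big(Z_{\eta(x)}(t;bu,b)+\kappa w(x)\chi(x,t)\big).$$

Choose a measurable, countably valued $u_0$ with $N(x,u_0(x))\le V_{b,\kappa}(x)+\delta$. Replace $u_0$ by zero where $|u_0|$ exceeds a large constant. Since $N(\cdot,0)$ is bounded, this gives a bounded $u_0$ with

$$\int N(x,u_0(x))\,P_X(dx)\le\int V_{b,\kappa}\,dP_X+2\delta.$$

To deal with kinks of $L$ we replace derivatives by differences. Put $t_s:=u+e^{-s}(t-u)$ and, for $\vartheta>0$,

$$\psi_\vartheta(y,t,u):=\frac b\vartheta\big(L(y,t_\vartheta)-L(y,t)\big).$$

Convexity gives $\psi_\vartheta\le bL(y,u)$. As $t$ tends to either end of the real line, $L(y,t)$ either decreases to a finite limit or grows at least linearly. Accordingly $\psi_\vartheta$ tends to $0$ or to $-\infty$, locally uniformly in $u$. Hence $e^{\psi_\vartheta}$ is uniformly continuous in $(t,u)$ as long as $u$ stays bounded. It follows that

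$$N_\vartheta(x,u):=\sup_{t\in\mathbb R}\Big(\sum_y\eta(x)[y]e^{\psi_\vartheta(y,t,u)}+\kappa w(x)\chi(x,t)\Big)$$

is continuous in $u$. For bounded $u$ it is bounded uniformly in $x$ and $\vartheta$.

We claim that $\limsup_{\vartheta\to0}N_\vartheta(x,u)\le N(x,u)$. By left continuity we may ignore $t=u$. For $t\ne u$ we have $\psi_\vartheta=\vartheta^{-1}\int_0^\vartheta bL'(y,t_s)(u-t_s)\,ds$. Jensen's inequality gives

$$\sum_y\eta(x)[y]e^{\psi_\vartheta(y,t,u)}\le\frac1\vartheta\int_0^\vartheta Z_{\eta(x)}(t_s;bu,b)\,ds.$$

If $\chi(x,t_s)$ is constant for $0\le s\le\vartheta$, the expression in the supremum defining $N_\vartheta$ is therefore at most $N(x,u)$. Otherwise $\eta(x)\ne c(x)$ and the path $(t_s)$ meets $\tau(x)$. The path then stays within $(e^\vartheta-1)|\tau(x)-u|$ of $\tau(x)$. So the expression is at most

$$Z_{\eta(x)}(\tau(x);bu,b)+\kappa w(x)+o(1)\le N(x,u)+o(1),$$

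uniformly in such $t$. This proves the claim.

By Fatou's lemma we can fix $\vartheta$ with $\int N_\vartheta(x,u_0(x))\,dP_X\le\int V_{b,\kappa}\,dP_X+3\delta$. By universality, $u_0$ is the almost sure limit of a uniformly bounded sequence in $H$. Thus there is a $u\in H$ with

$$\int N_\vartheta(x,u(x))\,P_X(dx)\le\int V_{b,\kappa}\,dP_X+4\delta.$$

The function $\Psi(x,y,t):=\max\{\psi_\vartheta(y,t,u(x)),\ln\delta\}$ satisfies the assumptions of Lemma IV.2. Every $f$ with $\mathcal E(f)\ge\varepsilon$ satisfies

$$\mathbb E_Pe^{\Psi_f}\le\int V_{b,\kappa}\,dP_X-\kappa\varepsilon+5\delta=:W'.$$

Now compare $f_T$ with $\tilde f:=e^{-\vartheta}f_T+(1-e^{-\vartheta})u$ in (1). Since $\|\tilde f\|^2\le\|f_T\|^2+\|u\|^2$, we get

$$\mathbb E_T\Psi_{f_T}\ge\frac b\vartheta\big(\mathcal R_{L,T}(\tilde f)-\mathcal R_{L,T}(f_T)\big)\ge-\frac b\vartheta\lambda_n\|u\|^2\to0.$$

If $W'\le0$, the event $\mathcal E(f_T)\ge\varepsilon$ is empty. If $0<W'<1$, Lemma IV.2 bounds the upper limit in the theorem by $\ln W'$. For $W'\ge1$ this bound is trivial. Let $\delta\to0$ and optimize over $b$ and $\kappa$. ∎

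For the second part we fix a profile, and write $\chi_i(t)$ and $h_i$ for the values of $\chi$ and $h$ on its $i$-th class. We first describe the worst case in a finite model.

A *trap* consists of disjoint finite sets $\Lambda_1,\dots,\Lambda_r$, each with at least two elements, a number $\rho>0$, and numbers $t_j\ne\tau_i$, $p_j>0$, $q_{jy}>0$ for $j\in\Lambda_i$ and $y\in Y$. We require that $\sum_{j\in\Lambda_i}p_j=m_i$, that all the $q_{jy}$ together sum to one, and that

$$F(a_1,\dots,a_r,\theta):=\rho\theta^2+\sum_i\varphi_i(a_i,\theta),\qquad\varphi_i(a,\theta):=\sum_{j\in\Lambda_i}\sum_yq_{jy}L(y,a+\theta t_j),$$

has the unique minimizer $(0,\dots,0,1)$. We denote the minimum by $F^*$. The *price* and the *error* of the trap are

$$\sum_i\sum_{j\in\Lambda_i}\sum_yq_{jy}\ln\frac{q_{jy}}{p_j\alpha_i[y]}\qquad\text{and}\qquad\sum_i\sum_{j\in\Lambda_i}p_jw_i\chi_i(t_j).$$

**Lemma IV.3** *The function $J$ is finite and continuous on $(0,\varepsilon_{\max})$. For every $\varepsilon$ in this interval and every $\delta>0$ there is a trap with error greater than $\varepsilon$ and price at most $J(\varepsilon)+\delta$.*

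**Proof:** By (6), $W\ge\min_i(1-h_i)>0$ on this interval. Moreover, $W$ is finite and concave, which gives the first assertion.

Fix $\varepsilon'\in(\varepsilon,\varepsilon_{\max})$. Let $\mathcal P$ be the convex set of finitely supported weights $p(i,t)\ge0$, with $t\in S\setminus\{\tau_i\}$, such that $\sum_tp(i,t)=m_i$ and $\sum_{i,t}p(i,t)w_i\chi_i(t)\ge\varepsilon'$. For $a\in\mathbb R^r$ and $b\ge0$ put

$$G(p;a,b):=\sum_{i,t}p(i,t)Z_{\alpha_i}(t;a_i,b).$$

The single inequality constraint in $\mathcal P$ is strictly feasible. For $b>0$ it therefore has a Lagrange multiplier $\kappa\ge0$, and

$$\sup_{p\in\mathcal P}G(p;a,b)=\sum_im_i\sup_{t\in S}\big(Z_{\alpha_i}(t;a_i,b)+\kappa w_i\chi_i(t)\big)-\kappa\varepsilon'\ge W(\varepsilon').$$

The left side is convex in $(a,b)$ and finite for $b>0$. Hence its lower bound $W(\varepsilon')$ extends to $b=0$.

Choose thresholds $t'<t''$ different from all $\tau_i$, and a $p^0\in\mathcal P$ that charges every $(i,t')$ and $(i,t'')$. For $0<\zeta<1$, the set $K:=\{(a,b):b\ge0,\ G(p^0;a,b)\le1/\zeta\}$ is convex, and it is compact by Lemma IV.1(c). By (A4) there is a $p^1\in\mathcal P$ with $G(p^1;\cdot)\ge W(\varepsilon')-\zeta$ on $K$. Put $p:=(1-\zeta)p^1+\zeta p^0$. Outside $K$ we have $G(p;\cdot)>1=G(p;0,0)$. Thus $G(p;\cdot)$ has a minimizer $(a^*,b^*)\in K$, and its minimum satisfies

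$$G^*\ge(1-\zeta)(W(\varepsilon')-\zeta).$$

Index the support of $p(i,\cdot)$ by $\Lambda_i$, and define

$$q_{jy}:=p_j\alpha_i[y]\exp\big(L'(y,t_j)(a_i^*-b^*t_j)\big)/G^*.$$

The optimality conditions at $(a^*,b^*)$ are

$$\sum_{j\in\Lambda_i}\sum_yq_{jy}L'(y,t_j)=0\quad(1\le i\le r),\qquad\sum_{j,y}q_{jy}L'(y,t_j)t_j\le0,\tag{8}$$

with equality in the last relation if $b^*>0$. Hence the price of these data equals $-\ln G^*$. This is less than $J(\varepsilon)+\delta$ when $\varepsilon'$ is close to $\varepsilon$ and $\zeta$ is small. Their error is at least $\varepsilon'$.

Two perturbations of a small size $\zeta'>0$ turn the data into a trap. First, within $\Lambda_1$, add $\zeta'/L'(-1,t')$ to the $q$-weight of the point $t'$ with label $-1$, and add $\zeta'/|L'(1,t'')|$ to that of $t''$ with label $1$. The equalities in (8) persist, and the last sum becomes negative. Denote it by $-2\rho$. Then $(0,\dots,0,1)$ is a stationary point of the convex function $F$. Since $\rho\theta^2$ is strictly convex, every minimizer has $\theta=1$.

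Second, we fix the offsets. For $\alpha\in(0,1)$ the minimizers of $C(\alpha,\cdot)$ form a nonempty compact interval. A point of $S$ belongs to at most one of these intervals, because $L'(1,t)<0$ for $t\le0$ and $L'(-1,t)>0$ for $t\ge0$. Apply this to the $\tau_i$ and to a countable dense subset of $S$. It follows that, for some $\alpha^*\in(0,1)$, the function $C(\alpha^*,\cdot)$ has a unique minimizer $t^*$, which differs from all $\tau_i$. Add to each $\Lambda_i$ an index with $t_j=t^*$, $p_j=\zeta'$ and $q_{jy}=\zeta'\alpha^*[y]$. This adds $\zeta'\sum_iC(\alpha^*,a_i+\theta t^*)$ to $F$ and makes $(0,\dots,0,1)$ its only minimizer.

Finally, renormalize $p$ within each $\Lambda_i$, and rescale $q$ and $\rho$ by a common factor. As $\zeta'\to0$, the price and the error tend to their unperturbed values. ∎

A trap remains effective when each class is split into many clusters with separate offsets and nearly equal slopes.

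**Lemma IV.4** *Fix a trap and $\zeta>0$. There is a $\delta>0$ with the following property. Let $(\pi_v)_{v\in\mathcal V_i}$, $1\le i\le r$, be probability vectors on disjoint finite sets. Suppose that $|\theta_v-\theta|\le\delta$ for all $v$ and that*

$$\rho\theta^2+\sum_i\sum_{v\in\mathcal V_i}\pi_v\varphi_i(a_v,\theta_v)\le F^*+\delta.$$

*Then, in each $\mathcal V_i$, the indices with $|a_v|+|\theta_v-1|\ge\zeta$ have total weight at most $\zeta$.*

**Proof:** The function $\tilde F:=\rho\theta^2+\sum_i\varphi_i(a_i,\theta_i)$ is continuous, and it has compact sublevel sets on $\{\max_i|\theta_i-\theta|\le1\}$. By compactness, $\tilde F\ge F^*-o(1)$ on $\{\max_i|\theta_i-\theta|\le\delta\}$ as $\delta\to0$. Since the minimizer of $F$ is unique, there is also a $\beta>0$ such that, for small $\delta$, we have $\tilde F\ge F^*+\beta$ at those points of this set where $|a_i|+|\theta_i-1|\ge\zeta$ for some $i$.

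Draw $v_i\in\mathcal V_i$ independently according to the given weights, and evaluate $\tilde F$ at $\theta$ and $(a_{v_i},\theta_{v_i})_i$. The expectation is at most $F^*+\delta$. Hence the probability that some $v_i$ is exceptional is at most $(\delta+o(1))/\beta$. ∎

The common slope comes from the following property of the Gaussian kernel. Let $H_1$ be the RKHS of $e^{-(x-x')^2/2}$ on $\mathbb R$.

**Lemma IV.5** *Let $z_1,\dots,z_N$, $N\ge4$, be distinct points in an interval of length one. Let $H_0\subset H_1$ consist of the functions that vanish at these points. There are a unit vector $g_0\in H_0$ and numbers $d_v\ne0$ such that*

$$|d_vg'(z_v)-\langle g,g_0\rangle|\le\frac{7\|g\|}{\sqrt{N-1}},\qquad g\in H_0,\ 1\le v\le N.$$

**Proof:** By translation invariance we may assume $\sum_vz_v=0$, so that $|z_v|\le1$. Put $B(z):=\prod_v(z-z_v)$. By (A5), each $g\in H_0$ has the form $g(x)=e^{-x^2/2}B(x)D(x)$ with an entire function $D(z)=\sum_lD_lz^l$, and

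$$\|g\|^2=\frac1\pi\int_{\mathbb C}|B(z)D(z)|^2e^{-|z|^2}\,dz.$$

We have $|\log(1-\xi)+\xi|\le|\xi|^2$ for $|\xi|\le1/2$. Together with $\sum_vz_v=0$, this gives $|B(z)|\ge e^{-1}|z|^N$ for $|z|^2\ge N$. Integrating over this region in polar coordinates yields

$$\|g\|^2\ge e^{-2}\sum_lD_l^2\int_N^\infty s^{N+l}e^{-s}\,ds\ge\frac{N!}{2e^2}\sum_lD_l^2N^l.\tag{9}$$

Here we used $\int_N^\infty s^Ne^{-s}ds\ge N!/2$, which holds because the integrand at $N+s$ is at least the integrand at $N-s$ for $0\le s\le N$. By the Cauchy–Schwarz inequality,

$$|D(z_v)-D(0)|\le\sum_{l\ge1}|D_l|\le e\sqrt{\frac2{N!}}\,\frac{\|g\|}{\sqrt{N-1}}.$$

By (9) the functional $g\mapsto D(0)$ is bounded. Write $D(0)=\nu\langle g,g_0\rangle$ with $\|g_0\|=1$ and $\nu>0$. The inequality of arithmetic and geometric means gives $|B(z)|^2\le(|z|^2+1)^N$. So the function $g$ with $D\equiv1$ satisfies

$$\|g\|^2\le\int_0^\infty(s+1)^Ne^{-s}\,ds\le e\,N!,$$

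and therefore $\nu\ge(e\,N!)^{-1/2}$. With $d_v:=e^{z_v^2/2}/(\nu B'(z_v))$ we have $d_vg'(z_v)=D(z_v)/\nu$. The assertion follows from $e\sqrt{2e}<7$. ∎

**Proof of Theorem III.2 (ii):** Identify a segment in $X$ with a real interval of length at most one, scaled so that the kernel becomes $e^{-(x-x')^2/2}$. Our marginal will be supported on this interval. By the representer theorem, the values of $f_T$ there can be computed by solving (1) in $H_1$.

Choose a trap from Lemma IV.3 for every rational pair $(\varepsilon,\delta)$. Arrange these traps in a sequence in which each occurs infinitely often. We construct nested families of intervals, using the $s$-th trap at stage $s\ge1$.

*Step 1: the intervals.* Start with $4r$ disjoint nondegenerate closed intervals, four for each class $i$, and give each the weight $1/4$. At the beginning of stage $s$ we have disjoint intervals $U_v$, $v\in\bigcup_i\mathcal V_i$, with centres $z_v$. Their weights $\pi_v$ sum to one on each $\mathcal V_i$. Let $N$ be the number of intervals, and take $g_0$ and $d_v$ from Lemma IV.5.

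Regard the indices $j$ of the current trap as distinct positive integers. For $v\in\mathcal V_i$, $j\in\Lambda_i$ and a number $\ell>0$ to be chosen, let $U_{vj}$ be the closed interval with

$$\text{centre }\ z_v+\sqrt{\ell/\rho}\;d_vt_j+j\ell,\qquad\text{length }\ \ell/2,\qquad\text{weight }\ \pi_vp_j/m_i.$$

For small $\ell$ these intervals are disjoint and $U_{vj}\subset U_v$. They form the family for the next stage, with $U_{vj}$ in class $i$. In particular, $N$ at least doubles at every stage.

Let $P_X$ be the limiting measure, which gives each interval of class $i$ a mass equal to $m_i$ times its weight. It is non-atomic, because each trap recurs infinitely often and splits every interval in fixed proportions. On the initial intervals of class $i$ put $(\eta,c,\tau,w):=(\alpha_i,c_i,\tau_i,w_i)$, and assign the rest of $X$ to class $1$.

*Step 2: critical samples.* The cell $U_{vj}\times\{y\}$ has probability $\pi_vp_j\alpha_i[y]$, whatever the value of $\ell$. Call a sample *critical* at stage $s$ if it lies in the union of these cells and the relative frequency of each cell is within a factor $1\pm\frac1{s+1}$ of $\pi_vq_{jy}$. The divergence of $(\pi_vq_{jy})$ from the cell probabilities is the price of the trap. By (A3) there is an $n_s^0\ge s$, independent of $\ell$, such that

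$$P^n(T\text{ is critical})\ge\exp\big(-n(\text{price}+1/s)\big),\qquad n\ge n_s^0.\tag{10}$$

*Step 3: reduction to the finite model.* In this step the constants in $O(\cdot)$ may depend on the stage, but not on $\ell$, $f$ or the sample. For $f\in H_1$ put

$$a_v:=f(z_v),\qquad\theta_v:=\sqrt{\ell/\rho}\;d_vf'(z_v),\qquad\theta:=\sqrt{\ell/\rho}\;\langle f,g_0\rangle.$$

Then $\rho\theta^2\le\ell\|f\|^2$. If $\ell\|f\|^2\le2L_0$, then (A5) and Taylor's formula give $\theta_v=O(1)$ and

$$f(x)=a_v+\theta_vt_j+O(\sqrt\ell),\qquad x\in U_{vj}.\tag{11}$$

Suppose that $T$ is critical and $\ell\|f\|^2+\mathcal R_{L,T}(f)\le2L_0$. Each cell has frequency at least $\pi_vq_{jy}/2$, so it contains a sample point whose loss is $O(1)$. Using both labels and (11), we obtain $a_v=O(1)$. The component of $f$ orthogonal to $H_0$ is a linear function of $(a_v)$, and therefore has norm $O(1)$. It contributes $O(\sqrt\ell)$ to $\theta_v$ and nothing to $\theta$. Now apply Lemma IV.5 to the component in $H_0$, and use the local Lipschitz continuity of $L$. For all sufficiently small $\ell$, and all such $T$ and $f$, we get

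$$\begin{aligned}
|f(x)-a_v-\theta_vt_j|&\le1/s\qquad(x\in U_{vj}),\\
|\theta_v-\theta|&\le7\sqrt{\frac{2L_0}{\rho(N-1)}}+\frac1s,\\
\rho\theta^2+\sum_i\sum_{v\in\mathcal V_i}\pi_v\varphi_i(a_v,\theta_v)&\le\Big(1+\frac1s\Big)\big(\ell\|f\|^2+\mathcal R_{L,T}(f)\big)+\frac1s.
\end{aligned}\tag{12}$$

We also need a comparison function. Let $f^\circ:=\sqrt{\rho/\ell}\,g_0$. Then $\ell\|f^\circ\|^2=\rho\le F^*\le L_0$, the offsets of $f^\circ$ vanish, and its slopes satisfy $|\theta_v^\circ-1|\le7/\sqrt{N-1}$. By (11), for small $\ell$ and every critical $T$,

$$\ell\|f^\circ\|^2+\mathcal R_{L,T}(f^\circ)\le\Big(1+\frac1s\Big)\Big(\rho+\sum_i\sum_{v\in\mathcal V_i}\pi_v\varphi_i(0,\theta_v^\circ)\Big)+\frac1s.\tag{13}$$

We complete stage $s$ by setting $\ell=\ell_s:=\lambda_{n_s}$. Here $n_s\ge n_s^0$ is chosen so large that all the above smallness requirements hold and $\ell_s\le e^{-n_s^0}$.

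*Step 4: conclusion.* Fix one of the traps, and let $s\to\infty$ through the stages that use it. We only use that $n_s\ge n_s^0$ for large $s$ and that $\lambda_{n_s}/\ell_s\to1$.

The right side of (13) tends to $F^*$. Compare $f_T$ with $f^\circ$ and with $0$ in (1). For large $s$, uniformly over critical samples of size $n_s$, this gives

$$\ell_s\|f_T\|^2+\mathcal R_{L,T}(f_T)\le\min\{F^*+o(1),\,2L_0\}.$$

By (12) and Lemma IV.4, $f_T$ is within $o(1)$ of $t_j$ on $U_{vj}$, except for a set of indices $v$ of total weight $o(1)$. Since $t_j\ne\tau_i$, the error $\mathcal E(f_T)$ tends to the error of the trap, uniformly over critical samples. Now (10) gives $\operatorname{Ex}(\varepsilon)\le J(\varepsilon)+\delta$ for the rational pair belonging to this trap. Since $\operatorname{Ex}$ is nondecreasing and $J$ is continuous, we obtain $\operatorname{Ex}\le J$ on $(0,\varepsilon_{\max})$.

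Finally, let $(\lambda_n')$ be any positive null sequence with $\lambda_{n+1}'/\lambda_n'\to1$. Let $n_s'$ be the first index with $\lambda'_{n_s'}\le\ell_s$. Then $n_s'\to\infty$ and $\lambda'_{n_s'}/\ell_s\to1$. Moreover, $\lambda_n'\ge e^{-n}$ for large $n$, so $n_s'\ge n_s^0$ for large $s$. Hence Step 4 applies to this sequence with the same distribution. ∎

It remains to compare $J$ with $I$. Consider a triple $(\alpha,c,\tau)$, where $\alpha\in(0,1)$ and $\tau$ is a threshold of level $c$. Let $h$ and $\chi(t)$ be the associated quantities. We call $(a,b)\in\mathbb R\times[0,\infty)$ a *certificate* for the triple if

$$Z_\alpha(t;a,b)+h\chi(t)\le1\qquad\text{for all }t\in S.$$

**Lemma IV.6** *(a) The certificates of a triple form a compact set.*

*(b) If $\alpha\ne c$ and $(a,b)$ is a certificate, then $b>0$, the point $a/b$ minimizes $C(\alpha,\cdot)$, and (5) holds.*

*(c) Let $\mathcal A$ be a set of triples, at least one of which has $\alpha\ne c$. Fix a Gaussian kernel and a positive null sequence. Suppose that (1) is efficient for every distribution and criterion whose profile consists of triples from $\mathcal A$, with $w_i=h_i$. Then all triples in $\mathcal A$ have certificates with one common $b>0$.*

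**Proof:** (a) The set is closed, and it is bounded by Lemma IV.1(c).

(b) Jensen's inequality gives $(a-bt)C'(\alpha,t)\le0$ on $S$. The derivative $C'(\alpha,\cdot)$ takes both signs. So $b=0$ would force $a=0$ and $Z\equiv1$, which contradicts $h>0$. Hence $b>0$, and $C(\alpha,\cdot)$ is nonincreasing to the left of $a/b$ and nondecreasing to its right. By continuity, $Z_\alpha(\tau;a,b)\le1-h=e^{-\operatorname{kl}(c,\alpha)}$. Lemma IV.1(b) now gives (5).

(c) Take finitely many triples from $\mathcal A$, including one with $\alpha\ne c$. Give them equal masses and the weights $w_i=h_i$, and put $\varepsilon:=\varepsilon_{\max}/2=\frac12\sum_im_ih_i$. Theorem III.2(ii) and efficiency give $J(\varepsilon)\ge I(\varepsilon)\ge-\ln(1-\varepsilon)$. Thus $W(\varepsilon)\le1-\varepsilon$.

Write $V_i$ for the value of $V_{b,\kappa}$ on class $i$. Then

$$\sum_im_iV_i-\kappa\varepsilon=1-\varepsilon+|\kappa-1|\varepsilon+\sum_im_i\big(V_i-1-(\kappa-1)_+h_i\big).$$

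By (6), every term of the last sum is nonnegative. Along a minimizing sequence in (4) we therefore have $\kappa\to1$ and $V_i\to1$ for each $i$. Choose asymptotically optimal $a_i$ in the definition of $V_i$. By Lemma IV.1(c), a subsequence of $(a_1,\dots,a_r,b)$ converges. Its limit supplies certificates with a common $b$.

By (a), the values of $b$ occurring in the certificates of a given triple form a compact set. We have shown that these sets have the finite intersection property. Hence they have a common point, which is positive by (b). ∎

**Lemma IV.7** *Let $\mathcal C$ be a set of pairs $(c,\tau)$, each consisting of a level and a threshold of that level. Suppose that all triples $(\alpha,c,\tau)$ with $\alpha\in(0,1)$ and $(c,\tau)\in\mathcal C$ have certificates with one common $b>0$. Then, for every universal kernel, (1) is efficient for every distribution satisfying (3) and every criterion with $(c(x),\tau(x))\in\mathcal C$ for all $x$.*

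**Proof:** First take $w=h$. Then $V_{b,1}(x)\le1$ wherever $0<\eta(x)<1$. If $\eta(x)=1$, take a certificate $(a,b)$ for some $\alpha\in(c(x),1)$. Since $Z_1\le Z_\alpha/\alpha$, we have

$$V_{b,1}(x)\le\max\big\{1/\alpha,\ 1+e^{-\operatorname{kl}(c(x),\alpha)}/\alpha\big\}.$$

The right side tends to one as $\alpha\to1$. The case $\eta(x)=0$ is analogous. Thus $W(z)\le1-z$ for $z>0$. By Theorem III.2(i),

$$\limsup_{n\to\infty}\frac1n\ln P^n\Big(\int h(x)\chi(x,f_T(x))\,P_X(dx)\ge z\Big)\le\ln(1-z),\qquad0<z\le1.$$

For an arbitrary weight $w$, the inequality $\mathcal E(f_T)>\varepsilon$ implies the displayed event with $z=1-e^{-I(\varepsilon)}$, by the definition of $I$. If $I(\varepsilon)=0$ there is nothing to prove. ∎

**Proof of Theorem III.3:** We have $e^{-\operatorname{kl}(1/2,\alpha)}=2\sqrt{\alpha(1-\alpha)}$. Hence (c) implies (a) by Lemma IV.7. Clearly (a) implies (b).

Assume (b), and apply Lemma IV.6(c) to all triples $(\alpha,1/2,0)$. For $\alpha\ne1/2$, equation (5) identifies the certificate as $(\operatorname{logit}\alpha/\omega(0),b)$. This gives (c), with the cases $t=0$ and $\alpha=1/2$ following by continuity. The last assertion follows from Lemma IV.6(b) for $\alpha\ne1/2$, and from admissibility for $\alpha=1/2$. ∎

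**Proof of Theorem III.4:** Suppose that $L$ has the stated form. Put $b:=1/A$, $a:=\operatorname{logit}\alpha/(A\gamma)$ and $p:=\sigma(\gamma t)$. Then

$$L'(y,t)(a-bt)=(p-\mathbf 1_{\{y=1\}})(\operatorname{logit}\alpha-\operatorname{logit}p).$$

The term of $Z_\alpha$ belonging to $y$ is therefore $p[y]e^{-\operatorname{kl}(p,\alpha)}$, and

$$Z_\alpha(t;a,b)=e^{-\operatorname{kl}(\sigma(\gamma t),\alpha)}\le1.$$

Moreover, $\sigma(\gamma\tau_c)=c$. If $\chi(t)=1$, then $c$ lies between $p$ and $\alpha$, and so $\operatorname{kl}(p,\alpha)\ge\operatorname{kl}(c,\alpha)$. Thus $(a,b)$ is a certificate for $(\alpha,c,\tau_c)$ for every $c$. Lemma IV.7 gives the strengthened statement (a), which implies the strengthened statement (b).

Conversely, assume the latter. By Lemma IV.6(c), all triples $(\alpha,c,\tau_c)$ have certificates with a common $b>0$. Put $\gamma:=b\,\omega(0)$. The case $c=1/2$ shows that $\operatorname{logit}\alpha/\gamma$ minimizes $C(\alpha,\cdot)$ for every $\alpha\in(0,1)$. Hence $C'(\sigma(\gamma t),t)=0$ on $S$, which means that

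$$C'(\alpha,t)=\omega(t)\big(\sigma(\gamma t)-\alpha\big),\qquad t\in S,\ \alpha\in[0,1].\tag{14}$$

Since $\omega(\tau_c)>0$ and $C'(c,\tau_c)=0$, we get $\tau_c=\operatorname{logit}c/\gamma$. Every real number is therefore a threshold. In particular, $S=\mathbb R$ and $\omega>0$, and by (14) the minimizer of $C(\alpha,\cdot)$ is unique.

For $\alpha\ne c$, Lemma IV.6(b) now shows that the certificate satisfies $a/b=\operatorname{logit}\alpha/\gamma$. Equation (5) becomes

$$\frac{b\,\omega(\tau_c)}\gamma(\operatorname{logit}\alpha-\operatorname{logit}c)=\operatorname{logit}\alpha-\operatorname{logit}c.$$

Thus $\omega\equiv\gamma/b$. Integrating (14) for $\alpha=0$ and $\alpha=1$ gives the stated form with $A=1/b$. ∎

**Proof of Corollary III.5:** If $\eta$ takes only the values $1/2$ and $\alpha\ne1/2$, then $|2\eta-1|$ is a constant multiple of $h$. Efficiency for the standard criterion is then equivalent to efficiency for $w=h$. Suppose that it holds for all such distributions. By Lemma IV.6(c), for each $\alpha$ the triples $(\alpha,1/2,0)$ and $(1/2,1/2,0)$ have certificates with a common value $b(\alpha)>0$. These values are bounded, by Lemma IV.6(a) applied to the second triple. By Lemma IV.6(b),

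$$u_\alpha:=\frac{\operatorname{logit}\alpha}{b(\alpha)\,\omega(0)}$$

minimizes $C(\alpha,\cdot)$. It tends to $\infty$ as $\alpha\to1$ and to $-\infty$ as $\alpha\to0$.

If $L(1,\cdot)$ attains its minimum at $t_1$, then $t_1>0$, and $C(\alpha,\cdot)$ is strictly increasing on $[t_1,\infty)$ for $\alpha<1$. Hence $u_\alpha\le t_1$, a contradiction. The case of $L(-1,\cdot)$ is symmetric. For $L(y,t)=e^{-yt}$ we have $u_\alpha=\frac12\operatorname{logit}\alpha$ and $\omega(0)=2$, so $b(\alpha)=1$. But

$$Z_\alpha(u_\alpha-1;u_\alpha,1)\ge\frac{\exp(e^{u_\alpha-1})}{1+e^{2u_\alpha}}\to\infty\qquad(\alpha\to1),$$

which is again a contradiction.

Finally, take the hinge loss and the profile of Example I.2 with the standard criterion. On the class $\alpha=1/2$ we have $Z=\cosh(a-bt)$ for $|t|<1$. Hence $V_{b,\kappa}\ge\cosh b\ge1+b^2/2$ there.

On the class $\alpha=3/4$ the weight is $1/2$. Use Lemma IV.1(a), the point $t=0$, and the limit $t\downarrow1$, together with $e^x\ge1+x$. They show that the supremum defining $V_{b,\kappa}$ is at least each of

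$$1,\qquad1-\frac a2+\frac\kappa2,\qquad1+\frac{a-b}4.$$

For $\varepsilon\le1/12$, average these bounds with the weights $1-12\varepsilon$, $4\varepsilon$ and $8\varepsilon$. The variable $a$ cancels, and we get $V_{b,\kappa}\ge1+2\varepsilon\kappa-2\varepsilon b$ on this class. Therefore

$$W(\varepsilon)\ge\inf_{b>0}\Big(1+\frac{b^2}4-\varepsilon b\Big)=1-\varepsilon^2.$$

Theorem III.2(ii) supplies the distribution. Its marginal is non-atomic and $h=(2-\sqrt3)|2\eta-1|$, which gives the stated value of $I(\varepsilon)$. ∎

## V Appendix: Divergences, Minimax and the Gaussian Kernel

We write $\operatorname{KL}$ for the Kullback–Leibler divergence. For (A1) and (A3) see [15] and [16], respectively. Fact (A2) follows from the data processing inequality.

**(A1)** For probability measures $\Pi',\Pi$ and a bounded measurable function $g$,

$$\int g\,d\Pi'\le\operatorname{KL}(\Pi'\|\Pi)+\ln\int e^g\,d\Pi.$$

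**(A2)** For every event $B$,

$$Q^n(B)\ln\frac1{P^n(B)}\le n\operatorname{KL}(Q\|P)+\ln2.$$

**(A3)** Let $p$ and $q$ be probability vectors on a set with $M$ elements, and let $nq$ have integer entries. An i.i.d. sample of size $n$ from $p$ has empirical distribution $q$ with probability at least $(n+1)^{-M}e^{-n\operatorname{KL}(q\|p)}$.

**(A4)** Let $K\subset\mathbb R^m$ be compact and convex, and let $\mathcal P$ be a convex set. If $G:\mathcal P\times K\to\mathbb R$ is affine in its first argument, and continuous and convex in its second, then $\sup_{\mathcal P}\min_KG=\min_K\sup_{\mathcal P}G$. This is a special case of Fan's minimax theorem [17].

**(A5)** The RKHS of $e^{-(x-x')^2/2}$ on $\mathbb R$ consists of the functions $g(x)=e^{-x^2/2}E(x)$, where $E(z)=\sum_lE_lz^l$ is entire with real coefficients and

$$\|g\|^2=\sum_ll!\,E_l^2=\frac1\pi\int_{\mathbb C}|E(z)|^2e^{-|z|^2}\,dz<\infty.$$

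Here $dz$ is planar Lebesgue measure; see [18]. Differentiating the reproducing formula gives $\|g'\|_\infty\le\|g\|$ and $\|g''\|_\infty\le\sqrt3\,\|g\|$.
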